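# Functional Volatility Without Signs: When Do Squared Returns Reveal Leverage?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional data analysis of volatility treats log-squared returns as a trajectory plus independent noise. We ask whether leverage, the correlation $\rho$ between price and volatility shocks, remains visible in these unsigned data. Driftless log prices are recorded without error at spacing $\Delta$ on $n$ independent days. Log-variance is a link function of a Gaussian moving average with smoothness index $\beta$, plus an independent smooth process. For $\beta>1/2$ and a link with bounded first and second derivatives, the data merge in total variation with the independent-noise model if $n\Delta^{(2\beta-1)/(2\beta+1)}\to0$. For a linear link, a power-type kernel and fixed $\rho\ne0$, this threshold is exact. In that setting a single day reveals leverage when $\beta<1/2$, whereas for $\beta=1/2$ and $|\rho|<1$ no test has nontrivial asymptotic power with $o(\Delta^{-1/2})$ days.

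*Keywords:* Bispectrum; Functional Data; Hellinger Distance; Leverage Effect; Rough Volatility.

*JEL Classification Codes:* C12, C14, C58.

## 1. Introduction

Müller, Sen and Stadtmüller (2011), MSS in what follows, study repeated intra-day volatility trajectories through logarithms of squared returns. Their assumption (M5) allows volatility to be a smooth moving average of the Wiener process that drives the price. The errors in the transformed data then generate the future of the signal. Their Lemma 2 bounds the covariance between signal and error by $O(\sqrt\Delta)$, so that methods designed for independent errors can be used. We ask whether squaring removes leverage from the whole distribution of the data, and how many days are needed to find what remains.

At the level of second moments, the loss of leverage under squaring goes back to Harvey, Ruiz and Shephard (1994). Harvey and Shephard (1996) and Omori et al. (2007) restore the signs in order to estimate $\rho$. High-frequency estimators also use signed returns; see Aït-Sahalia, Fan and Li (2013), Wang and Mykland (2014) and, for rough volatility, Chen et al. (2026). The minimax theory for rough volatility in Chong et al. (2024) takes the price and volatility drivers to be independent.

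The closest earlier work known to us is El Euch et al. (2020). In the rough Heston model they show that the time asymmetry of squared returns described by Zumbach (2009) is proportional to $\rho^2$, and that it is sizable for rough volatility but negligible for Brownian volatility. This calculation of a covariance does not determine when the laws of the data can be told apart.

We address that problem for driftless log prices observed without noise, under the assumptions in the Appendix. The answer is governed by
$$I_\Delta=\Delta^{(2\beta-1)/(2\beta+1)} .$$
For $\beta>1/2$ and a regular link, the squared Hellinger distance between one day of data and the independent-noise model is $O(I_\Delta)$. This includes the perfect correlation used by MSS. For log-normal volatility with a power-type kernel of known index $\beta\ne1/2$ and known scale, a cubic statistic estimates $\rho^2$ consistently whenever $nI_\Delta\to\infty$. For $\beta<1/2$ this holds with $n=1$. At $\beta=1/2$, where $I_\Delta=1$, one would expect a critical case. Instead, for $|\rho|<1$, a cancellation hides the leverage. Within this log-normal class, with $0<|\rho|<1$, one day of unsigned returns therefore reveals leverage exactly when volatility is rough.

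Section 2 sets out the model. The estimator and the results are in Section 3, and their scope is discussed in Section 4. Assumptions and proofs are collected in the Appendix.

## 2. The Functional Volatility Process with Leverage

### 2.1 A model for repeated realizations

Let $B$ and $W$ be two-sided Wiener processes with correlation $\rho\in[-1,1]$, and put $\bar\rho=(1-\rho^2)^{1/2}$. On one trading day, $0\le t\le1$,
$$d\log X(t)=\sigma(t)\,dW(t),\qquad V(t)=\log\sigma^2(t)=f(\Psi(t))+H(t),\qquad \Psi(t)=\int_{t-\delta}^t\kappa(t-v)\,dB(v). \tag{1}$$
The process $H$ is smooth and independent of $(B,W)$. For $\rho=1$ this is the representation in (M5). The law of the functional volatility process $V$ does not depend on $\rho$.

A *power-type* kernel behaves like $\eta t^{\beta-1/2}$ near zero; see (A1\*). For $\beta<1$, the index $\beta$ is the local Hurst index of $\Psi$. Volatility is rough if $\beta<1/2$ (Gatheral, Jaisson and Rosenbaum, 2018) and Brownian if $\beta=1/2$.

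### 2.2 Unsigned returns

With $\Delta=1/m$ and $t_j=j\Delta$, define
$$Z_j=\Delta^{-1/2}\log\{X(t_{j+1})/X(t_j)\},\qquad Y_j=\log Z_j^2,\qquad 0\le j<m .$$
We omit the centering constant of MSS. Let $P_\rho$ be the law of $(Y_j)$, so that $n$ independent days have law $P_\rho^n$. The *independent-noise model* $Q$ is the law of
$$(V(t_j)+U_j)_{0\le j<m},\qquad U_j\ \text{i.i.d. }\log\chi_1^2,\ \text{independent of }V .$$
We write $d(P,Q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance and TV for total variation distance. Recall that $\mathrm{TV}\le d$ and that $1-d^2/2$ is multiplicative over independent days.

### 2.3 Where leverage survives

The following heuristic is not used in the proofs. For $f(x)=x$ and $j<l<l'$, leverage contributes about $2\rho^2\Delta\,\kappa(t_l-t_j)\kappa(t_{l'}-t_j)$ to the third cumulant of $(Y_j,Y_l,Y_{l'})$. Signal and noise balance on windows of length
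$$h=\Delta^{1/(2\beta+1)} .$$
A standardized contrast on such a window acquires skewness of order $(\Delta/h)^{1/2}$. A day contains $1/h$ windows, which suggests information $\Delta/h^2=I_\Delta$. For $\beta=1/2$ the cumulant is locally constant, and contrasts remove it.

## 3. Inferring Leverage from Unsigned Returns

### 3.1 Estimation procedure

Suppose that $f(x)=x$ and that $\beta\neq1/2$ and $\eta$ are known. Fix an integer $r>2\beta+1$. For $\chi\in C_c^\infty(0,1)$ put
$$\psi=\chi^{(r)},\qquad \tilde\psi(x)=\int_x^\infty\psi(y)(y-x)^{\beta-1/2}dy,\qquad \Lambda=\int\psi\,\tilde\psi^2 .$$
By Lemma 3, $\chi$ can be chosen with $\Lambda\ne0$. Let $K=\lceil\Delta^{-2\beta/(2\beta+1)}\rceil$, $b=2K\Delta$ and $N=\lfloor1/b\rfloor$, and define
$$w_j=K^{r-1/2}\sum_{p=0}^r(-1)^{r-p}\binom rp\chi\Big(\frac{j+p}K\Big)=K^{-1/2}\{\psi(j/K)+O(1/K)\},\qquad 0\le j<K .$$
On day $i$ we pool returns in pairs and form local contrasts,
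$$R_{ij}=\log\max\{Z_{i,2j}^2+Z_{i,2j+1}^2,\ \Delta^3\},\qquad J_{il}=\sum_{j<K}w_jR_{i,lK+j},\qquad 0\le l<N .$$
With $c_3\approx-2.404$ the third cumulant of $\log\chi_2^2$, the estimate of $\rho^2$ is
$$\hat\theta=\frac{\sqrt K}{3\eta^2Kb^{2\beta}\Lambda}\Big\{\frac1{nN}\sum_{i,l}J_{il}^3-c_3\sum_jw_j^3\Big\}. \tag{2}$$
Contrasts at this scale are used for the Hurst index by Gloter and Hoffmann (2007) and Chong et al. (2024). Taking their cubes is a local form of bispectral testing (Hinich, 1982).

### 3.2 Asymptotics

All statements concern $\Delta\to0$. Positive constants $C,c$ do not depend on $n$ or $\Delta$. In Theorems 1 and 2 they do not depend on $\rho$ either.

**Theorem 1.** *Assume (A1) with $\beta>1/2$, (A2), and (A3) with $r=1$. For all $\rho\in[-1,1]$,*
$$d^2(P_\rho,Q)\le C(\rho^4+\Delta^c)\,I_\Delta .$$

If $nI_\Delta\to0$, every event determined by the transformed data thus has asymptotically the same probability as in the independent-noise model. Tests and confidence sets for the mean, covariance or eigenfunctions of $V$ that are valid in that model remain valid under leverage.

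**Theorem 2.** *Assume $f(x)=x$, (A1\*) with $\beta\ne1/2$, and (A3) with $r>2\beta+1$. For all $\rho\in[-1,1]$ and $n\ge1$, the estimator (2) satisfies*
$$E|\hat\theta-\rho^2|\le C(nI_\Delta)^{-1/2}+C\Delta^c .$$

For $\beta<1/2$ we have $I_\Delta\to\infty$, so $|\rho|$ is recovered from the absolute returns of one day. The next result treats the boundary.

**Theorem 3.** *Assume $f(x)=x$, (A1\*) with $\beta=1/2$, (A3) with $r=1$, and $|\rho|<1$. Then $d^2(P_\rho,Q)\le C\sqrt\Delta$.*

Together these bounds give the following classification.

**Theorem 4.** *Assume $f(x)=x$, (A1\*), and (A3) with $r>2\beta+1$.*

*(a) If $\beta>1/2$ and $\rho\ne0$ is fixed, then $d^2(P_\rho,P_0)\asymp d^2(P_\rho,Q)\asymp I_\Delta$. Hence $\mathrm{TV}(P^n_\rho,P^n_0)$ tends to $0$ if and only if $nI_\Delta\to0$, and to $1$ if and only if $nI_\Delta\to\infty$.*

*(b) If $\beta>1/2$, there is $c>0$ such that, for $1\le nI_\Delta\le\Delta^{-c}$, the minimax absolute error for $\rho^2$ over $|\rho|\le1$ is of exact order $(nI_\Delta)^{-1/2}$.*

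*(c) For fixed $n$ and $0<|\rho|<1$, $\mathrm{TV}(P_\rho^n,P_0^n)$ tends to $1$ if $\beta<1/2$ and to $0$ if $\beta\ge1/2$.*

## 4. Discussion and Concluding Remarks

Every kernel allowed by (M5) satisfies (A1) with $\beta=3/2$. Under (A2) and (A3), the independent-noise model is then accurate for $n=o(\Delta^{-1/2})$. The kernel $x^3(1-x)^3$ of MSS, rescaled to $[0,\delta]$, has $\beta=7/2$. With a linear link its exact threshold is $n\asymp\Delta^{-3/4}$.

Theorem 3 shows that the threshold is discontinuous in $\beta$. Its exponent tends to zero as $\beta\downarrow1/2$, but at $\beta=1/2$ at least order $\Delta^{-1/2}$ days are needed. We do not claim that this last order is sharp, or that (2) has the best rate for $\beta<1/2$.

Drift, jumps and microstructure noise are excluded. For nonlinear links only the upper bound is proved, and the logarithmic link in the simulations of MSS violates (A2). Theorem 1 concerns the law of the data, not their joint law with individual trajectories. No numerical study is reported.

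## Appendix

### A.1 Assumptions

The constants $\beta,\delta>0$ are fixed, and $\hat\kappa$ denotes the Fourier transform.

**(A1)** $\kappa$ vanishes outside $[0,\delta]$ and $|\hat\kappa(\omega)|\le C(1+|\omega|)^{-\beta-1/2}$.

**(A1\*)** $\kappa(t)=\{t(\delta-t)\}^{\beta-1/2}g(t)$ on $(0,\delta)$ and $\kappa=0$ elsewhere, where $g\in C^\infty[0,\delta]$ and $\eta=\delta^{\beta-1/2}g(0)\ne0$. If $\beta=1/2$, also $g(\delta)=0$.

**(A2)** $f$ has bounded continuous first and second derivatives.

**(A3)** $H$ is independent of $(B,W)$, has $C^r$ paths, and $E\exp(a\|H\|_{C^r})<\infty$ for all $a$.

The usual endpoint estimate for Fourier integrals shows that (A1\*) implies (A1). Under (A1)–(A3), $e^{|V(t)|}$ has bounded moments of all orders. For $\gamma<\min(\beta,1)$, Plancherel's identity gives $\|\kappa(\cdot+s)-\kappa\|_2\le C|s|^\gamma$. Hence
$$\|V(t)-V(s)\|_p+\|\sigma(t)/\sigma(s)-1\|_p\le C_p|t-s|^\gamma,\qquad 1\le p<\infty. \tag{3}$$

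We put $\epsilon_j=\Delta^{-1/2}\{W(t_{j+1})-W(t_j)\}$, and write $\mathcal H_i$ for the orthonormal Hermite polynomials. The norm $|\cdot|$ of a tensor is Euclidean. We fix a smooth, odd, compactly supported function $\Gamma$ with $|\Gamma|\le1/4$ and $\Gamma(x)=x$ near zero.

We use Gaussian hypercontractivity in the following form (Janson, 1997). On polynomials of bounded degree in independent standard normal variables, all $L^p$ norms, $p<\infty$, are equivalent, with constants independent of the number of variables.

### A.2 Auxiliary results and proofs

The first lemma collects known facts. For (b) see Foster et al. (2024).

**Lemma 1.** *(a) $d^2(N(a,v),N(a',v'))\le(a-a')^2/v+\log^2(v'/v)$.*

*(b) If two laws $P,P'$ of a finite sequence have transition kernels $P_j,P_j'$, then $d^2(P,P')\le10\sum_jE_P\,d^2(P_j,P_j')$.*

*(c) Let $q_t$, $0\le t\le1$, be densities on $\mathbb R^m$ that are polynomial in $t$ and positive for $t<1$. If $|\frac d{dt}\int Fq_t|\le a(t)(\int F^2q_t)^{1/2}$ for all $F\in C_c^\infty$, then $d(q_0,q_1)\le\frac12\int_0^1a$.*

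*Proof:* For (a), change the mean and then the variance.

For (b), let $L_j$ be the square root of the likelihood ratio of $P'$ to $P$ after $j$ steps, and stop when $L_j>2$. Since $E_P(L_j\mid\text{past})=L_{j-1}\{1-d^2(P_j,P_j')/2\}$, the stopped laws have squared distance at most $2\sum_jE_Pd^2(P_j,P_j')$. For $L>2$ we have $1+L^2\le5(L-1)^2$, so continuing after the stop multiplies this by at most 5.

For (c), duality gives $\int\dot q_t^2/q_t\le a(t)^2$. Now integrate $\|\partial_t\sqrt{q_t}\|_2\le a(t)/2$. ∎

The next lemma bounds Fisher information after integration by parts. Bounding the information in a linear image through a well-chosen vector field is an idea used by Artstein et al. (2004).

Let $p$ be a smooth positive density and $\mathbf p$ a finite product of copies of $p$, whose factors we call blocks. Write $\mathbf p^\nu[\tau]$ for $\mathbf p$ with block $\nu$ replaced by a smooth function $\tau$. Fix $i_0\le3$, and let $[\tau]$ be the least constant such that
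$$\int(\mathsf M\cdot\nabla^i\tau)^2/p\le[\tau]^2|\mathsf M|^2$$
for all tensors $\mathsf M$ of order $0\le i\le i_0$. To each coordinate $a$ attach a function $\omega_a$ of the blocks preceding the block of $a$. Let $\nabla^i_\omega$ be the array $\omega_{a_1}\cdots\omega_{a_i}\partial_{a_1}\cdots\partial_{a_i}$.

**Lemma 2.** *Suppose $[p]\le C_0$, $|\omega_a|\le C_0$ and $\int\tau=0$. For constant tensors of order $1\le i\le i_0$,*
$$\int\Big(\sum_\nu\mathsf M_\nu\cdot\nabla_\omega^i\mathbf p^\nu[\tau]\Big)^2\Big/\mathbf p\le C[\tau]^2\sum_\nu|\mathsf M_\nu|^2,\qquad \int(\mathsf M\cdot\nabla^i\mathbf p)^2/\mathbf p\le C|\mathsf M|^2,$$
*where $C$ depends only on $C_0$.*

*Proof:* Divide the first sum by $\mathbf p$. Sort its terms by the ordering, with ties, of $\nu$ and the blocks of $a_1,\dots,a_i$. There are boundedly many orderings, and each contributes a sum
$$\sum_{\mu_1<\dots<\mu_s}\mathsf C_{\mu_1\dots\mu_s}\cdot(\xi^1_{\mu_1}\otimes\dots\otimes\xi^s_{\mu_s})$$
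in which every entry of every $\mathsf M_\nu$ occurs at most once. One factor $\xi_\mu$ is an array $\nabla_\omega^{i'}\tau/p$ with $i'\ge0$, evaluated in block $\mu$. The others are arrays $\nabla_\omega^{i'}p/p$ with $i'\ge1$.

Under $\mathbf p$, each array has mean zero given the earlier blocks, because derivatives integrate to zero and $\int\tau=0$. For predictable arrays $y_\mu$, therefore, $E(\sum_\mu y_\mu\cdot\xi_\mu)^2\le C\sum_\mu E|y_\mu|^2$, with an extra factor $[\tau]^2$ for the array containing $\tau$. Apply this to the last index, then entrywise to the preceding index, and so on. The second inequality is proved in the same way. ∎

**Lemma 3.** *If $\beta\ne1/2$, there is $\chi\in C_c^\infty(0,1)$ with $\Lambda\ne0$.*

*Proof:* Put $a=\beta+1/2<r$. The Fourier transform of $\tilde\psi$ is a nonzero multiple of $(-i\omega)^{-a}\hat\psi(\omega)$. Thus $\Lambda$ is a nonzero multiple of the integral of $\hat\chi(\omega_1)\hat\chi(\omega_2)\hat\chi(\omega_3)$, over the plane $\omega_1+\omega_2+\omega_3=0$, against the continuous symmetric multiplier
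$$\prod_{j=1}^3(i\omega_j)^r(-i\omega_j)^{-a}\ \cdot\ \sum_{j=1}^3(-i\omega_j)^a .$$
Suppose $\Lambda=0$ for all $\chi\in C_c^\infty(0,1)$. By translation and dilation the same holds on $C_c^\infty(\mathbb R)$. Polarization and density in the Schwartz space then force the multiplier to vanish on the plane. At $(1,1,-2)$, however, its last factor is $2(-i)^a+(2i)^a$. This is nonzero because $2\ne2^a$. ∎

For the next lemma let $s_j=2j\Delta$. Let $E_j$ denote expectation given $H$ and the increments of $(B,W)$ up to $s_j$. Put $\boldsymbol\epsilon_j=(\epsilon_{2j},\epsilon_{2j+1})$ and
$$\bar V_j=\frac1{2\Delta}\int_{s_j}^{s_{j+1}}E_jV(t)\,dt,\qquad e_j=R_j-\bar V_j-\log|\boldsymbol\epsilon_j|^2 .$$

**Lemma 4.** *Under the assumptions of Theorem 2, for $0<\gamma<\min(\beta,1)$ and $p<\infty$,*
$$\|e_j\|_p\le C_p,\qquad \|e_j\|_2\le C\Delta^\gamma,\qquad \|E_je_j\|_3\le C\Delta^{2\gamma}.$$

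*Proof:* Logarithmic factors in the last two bounds are harmless, since $\gamma$ can be increased. Write $\boldsymbol\epsilon=\boldsymbol\epsilon_j$ and
$$e^{-\bar V_j/2}(Z_{2j},Z_{2j+1})=\boldsymbol\epsilon+\xi+\xi',$$
where the entries of $\xi$ are the integrals $\frac12\Delta^{-1/2}\int(V-\bar V_j)\,dW$ over the two sampling intervals.

Apply (3) with a slightly larger exponent, together with the Burkholder and Markov inequalities. Outside an event whose probability is smaller than any power of $\Delta$,
$$|\xi|\le\Delta^\gamma,\qquad|\xi'|\le\Delta^{2\gamma},\qquad|\bar V_j|\le\log(1/\Delta).$$
Put $\lambda=2|\boldsymbol\epsilon|^{-2}(\boldsymbol\epsilon\cdot\xi)1\{|\boldsymbol\epsilon|>4\Delta^\gamma\}$. The exceptional event is negligible, because $\|\lambda\|_p\le C_p$ and the truncation gives $\|e_j\|_p\le C_p\log(1/\Delta)$.

Off that event there are two cases. If $|\boldsymbol\epsilon|>4\Delta^\gamma$, the truncation is inactive and Taylor's formula gives
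$$|e_j|\le C\Delta^\gamma/|\boldsymbol\epsilon|,\qquad |e_j-\lambda|\le C\Delta^{2\gamma}(1+|\boldsymbol\epsilon|^{-2}).$$
Otherwise $|e_j|\le C|\log|\boldsymbol\epsilon||$. Since $\boldsymbol\epsilon$ is bivariate standard normal and independent of the past, all three bounds follow once $E_j\lambda=0$.

To see this, split $V-\bar V_j$ into $E_jV-\bar V_j$ and $V-E_jV$. The first part has averages $\mu$ and $-\mu$ on the two intervals. Its contribution to $E_j(\xi\mid\boldsymbol\epsilon)$ is $\frac12\mu(\epsilon_{2j},-\epsilon_{2j+1})$, which contributes zero to $E_j\lambda$ by exchangeability. The contribution of the second part to $\xi$ is unchanged when all Wiener increments after $s_j$ change sign, whereas $\boldsymbol\epsilon$ changes sign. ∎

**Proof of Theorem 1.** Since $\beta>1/2$, we can fix $\gamma$ with $2\beta/(2\beta+1)<\gamma<\min(\beta,1)$. Take $k=\lceil m^\vartheta\rceil$ with $\vartheta>0$ so small that $\varepsilon=(k\Delta)^\gamma$ satisfies
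$$m\varepsilon^2\le C\Delta^cI_\Delta .$$
Note that $I_\Delta=mh^{4\beta}\le1$ and that $\kappa$ is bounded. Appending fewer than $k$ returns, with $H$ continued as a constant, we may assume that the returns fill complete blocks of $k$. Only the Lipschitz constant of $H$ will enter the bounds.

*Step 1: a block model.* Let $\varphi_\nu$ be the indicator of $[\nu k\Delta,(\nu+1)k\Delta)$, normalized in $L^2$. Only $O(m/k)$ indices $\nu$, some of them negative, are relevant. Put $\kappa_j=\kappa(t_j-\cdot)$ and
$$A_{j\nu}=\langle\kappa_j,\varphi_\nu\rangle1\{\nu<\lfloor j/k\rfloor\},\qquad\tilde\kappa_j=\sum_\nu A_{j\nu}\varphi_\nu .$$
The $L^2$ modulus of continuity of $\kappa$ bounds both the averaging error and the omitted block. Thus $\|\kappa_j-\tilde\kappa_j\|_2\le C\varepsilon$.

Write $B=\rho W+\bar\rho W'$ with $W'$ independent of $W$, and put $\epsilon'_\nu=\int\varphi_\nu dW'$. For $|\varrho|<1$, define model $M_\varrho$ by
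$$\zeta_\nu=\varrho k^{-1/2}\sum_{j\in\text{block }\nu}\epsilon_j+(1-\varrho^2)^{1/2}\epsilon_\nu',\qquad Z_j=\exp[\{f((A\zeta)_j)+H(t_j)\}/2]\,\epsilon_j. \tag{4}$$
We also write $M_\varrho$ for the resulting law of $(Y_j)$. Take $\varrho=(1-\Delta^2)\rho$. Then $\Theta_j^0=(A\zeta)_j-\Psi(t_j)$ is centered Gaussian with variance at most $C\varepsilon^2$. For $\rho=0$, conditioning on $(B,H)$ and Lemma 1(a) give $d^2(M_0,Q)\le Cm\varepsilon^2$.

*Step 2: $d^2(P_\rho,M_\varrho)\le Cm\varepsilon^2$.* We work in model (1). Let $\mathcal F_t$ be generated by $H$, the whole of $W'$, and $W$ up to time $t$.

We first iterate the freezing device of Fournier and Printems (2010). For $v_i=t_{j+1}-2^{-i}\Delta$ put
$$Z^{(i)}=\Delta^{-1/2}\Big[\int_{t_j}^{v_i}\sigma\,dW+\sigma(v_i)\{W(t_{j+1})-W(v_i)\}\Big].$$
Given $\mathcal F_{v_{i+1}}$, both $Z^{(i)}$ and $Z^{(i+1)}$ are normal. Their variances are $2^{-i-1}\sigma^2(v_i)$ and $2^{-i-1}\sigma^2(v_{i+1})$, and their means differ by $\Delta^{-1/2}\int_{v_i}^{v_{i+1}}\{\sigma-\sigma(v_i)\}dW$. By Lemma 1(a), (3) and convexity of $d^2$, their laws given $\mathcal F_{t_j}$ have expected squared distance at most $C(2^{-i}\Delta)^{2\gamma}$. The distances are summable and $Z^{(i)}\to Z_j$, so
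$$E\,d^2\big(\mathcal L(Z_j\mid\mathcal F_{t_j}),N(0,\sigma^2(t_j))\big)\le C\Delta^{2\gamma}. \tag{5}$$

Next, run the recursion (4) on the returns of model (1). Set $\tilde\epsilon_j=\epsilon_j$ for $j<0$. For $j\ge0$ set $\tilde\epsilon_j=Z_j/\tilde\sigma_j$, where $\log\tilde\sigma_j^2=f((A\tilde\zeta)_j)+H(t_j)$ and $\tilde\zeta$ is formed from $\tilde\epsilon$ and $\epsilon'$. The discrepancy $\Theta_j=(A\tilde\zeta)_j-\Psi(t_j)$ is $\mathcal F_{t_j}$-measurable, and
$$\Theta_j=\Theta_j^0+\sum_{0\le l<j}a_{jl}(\tilde\epsilon_l-\epsilon_l)$$
with deterministic $|a_{jl}|\le C\sqrt\Delta$.

Let $j^*$ be the first index with $|\Theta_j|>1$. Define $\bar\Theta_j$ by inserting $1\{l<j^*\}$ in the sum, so that $\bar\Theta_j=\Theta_j$ for $j\le j^*$. The variables
$$(\tilde\epsilon_l-\epsilon_l)1\{l<j^*\}=1\{l<j^*\}\,\Delta^{-1/2}\int_{t_l}^{t_{l+1}}(\sigma/\tilde\sigma_l-1)\,dW$$
are martingale differences. By (3), their $L^4$ norms are at most $C(\Delta^\gamma+\|\bar\Theta_l\|_4)$. Burkholder's inequality gives
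$$\|\bar\Theta_j\|_4^2\le C\varepsilon^2+C\Delta\sum_{l<j}\|\bar\Theta_l\|_4^2,$$
and Gronwall's inequality gives $\|\bar\Theta_j\|_4\le C\varepsilon$. Hence $P(j^*<m)\le Cm\varepsilon^4$ and
$$\sum_jE\min(\Theta_j^2,1)\le Cm\varepsilon^2+Cm^2\varepsilon^4\le Cm\varepsilon^2. \tag{6}$$

In $M_\varrho$, the law of $Z_j$ given $H$, $\epsilon'$, $(\epsilon_l)_{l<0}$ and the earlier returns is $N(0,\tilde\sigma_j^2)$. The claim follows from Lemma 1(a),(b), convexity, (5) and (6).

*Step 3: the law of one block.* It remains to compare $M_\varrho$ with $M_0$. The independent additive term $H$ can be dropped. The data are then $f(A\zeta)+U$, where $U_j=\log\epsilon_j^2$, and the blocks $(\zeta_\nu,(U_j)_{j\in\text{block }\nu})$ are i.i.d. Coordinates $U_j$ with $j<0$ are unobserved.

Let $p_0$ be the density of a block in $M_0$. Expectations and norms in this step refer to $p_0$. Mehler's formula, averaged over the signs of the $\epsilon_j$, shows that the block density in $M_\varrho$ is $\ell p_0$, where
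$$\ell=1+\sum_{i\ge1}\varrho^{2i}\mathcal H_{2i}(\zeta)\pi_i,\qquad \pi_i=E\Big\{\mathcal H_{2i}\Big(k^{-1/2}\sum_j\epsilon_j\Big)\,\Big|\,U\Big\}.$$
Each $\pi_i$ is a centered polynomial in the $\epsilon_j^2$. If $\bar s$ is the average of $k$ independent random signs, then $E\pi_i^2=E\bar s^{2i}\le C_ik^{-i}$.

Let $\phi$ be the sum of the terms $1\le i\le L$, where $L\ge6/\vartheta$ is fixed. Since $1-\varrho^4\ge\Delta^2$,
$$\|\phi\|_2^2\le C\rho^4/k,\qquad\|\ell-1-\phi\|_2^2\le\Delta^{-2}E\bar s^{2L}\le C\Delta^4 .$$
Moreover $\phi p_0=\partial_\zeta^2\tau$, where
$$\tau=Tp_0,\qquad T=\sum_{i=1}^L\frac{\varrho^{2i}\mathcal H_{2i-2}(\zeta)\pi_i}{\sqrt{2i(2i-1)}},\qquad\int\tau=0,\qquad\|T\|_2^2\le C\rho^4/k .$$

Put $\bar\phi=\Gamma(\phi)-E\Gamma(\phi)$ and $p_t=(1+t\bar\phi)p_0\ge p_0/2$. As $k$ is at least a fixed power of $m$, hypercontractivity gives $\|\bar\phi-\phi\|_2\le C\Delta^2$. Replacing $\ell p_0$ by $p_1$ in all blocks therefore costs at most $C\Delta^3$ in squared distance.

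With $i_0=2$ and reference density $p_t$, we claim that, uniformly in $k$ and $t$,
$$[p_t]\le C,\qquad[\tau]^2\le C\rho^4/k. \tag{7}$$
We have $\partial_{U_j}=\frac12\epsilon_j\partial_{\epsilon_j}$, and $\sum_j\|\partial_{\epsilon_j}G\|_2^2\le\deg(G)\|G\|_2^2$ for a polynomial $G$. By hypercontractivity, the $L^p$ norms of $G$, $|\nabla G|$ and $|\nabla^2G|$ are thus at most $C_p\|G\|_2$ for $G=T$ and $G=\phi$. The chain rule bounds the corresponding norms for $G=1+t\bar\phi$ by constants.

The score $S=\nabla\log p_0$ has independent centered coordinates $-\zeta$ and $(1-\epsilon_j^2)/2$. By orthogonality and hypercontractivity, $\mathsf M\cdot\nabla^ip_0/p_0$ for $i\le2$, and $|\mathsf MS|$ for matrices $\mathsf M$, have $L^4$ norm at most $C|\mathsf M|$. Leibniz's rule for $Gp_0$ and Hölder's inequality now give (7).

*Step 4: splitting the effect of a shock.* We construct vectors $u^\nu,y^\nu$ with
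$$A_{\cdot\nu}=Au^\nu+y^\nu,\qquad|u^\nu|^2+|y^\nu|^2\le Ckh^{2\beta}. \tag{8}$$
Let $u$ be the part of $\varphi_\nu$ with frequencies $|\omega|\le1/h$. Since $(1+\Delta^2\omega^2)|\hat\varphi_\nu(\omega)|^2\le5k\Delta$, we have $\|u\|_2^2\le Ck\Delta/h=Ckh^{2\beta}$. Put $u^\nu_\mu=\langle u,\varphi_\mu\rangle$. With $z=\kappa*(\varphi_\nu-u)$,
$$y_j^\nu=z(t_j)+\langle\tilde\kappa_j-\kappa_j,\varphi_\nu\rangle-\langle\tilde\kappa_j-\kappa_j,u\rangle .$$
For the first term, (A1) gives
$$\Delta\sum_jz(t_j)^2\le2\|z\|_2^2+2\Delta^2\|z'\|_2^2\le Ck\Delta\int_{|\omega|>1/h}|\hat\kappa|^2\le Ck\Delta h^{2\beta}.$$
The second term vanishes unless $j$ lies in block $\nu$, so its squares sum to at most $Ck\varepsilon^2$. The squares of the third sum to at most $Cm\varepsilon^2\|u\|_2^2$. This proves (8).

*Step 5: interpolation.* Take $F\in C_c^\infty(\mathbb R^m)$ and $\Phi=F(f(A\zeta)+U)$. Let $\|\Phi\|$ be its norm in $L^2(\mathbf p_t)$. Replacing $\bar\phi$ by $\phi$ in the differentiated block and integrating by parts,
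$$\frac d{dt}\int\Phi\,\mathbf p_t=\sum_\nu\int(\partial^2_{\zeta_\nu}\Phi)\,\mathbf p_t^\nu[\tau]+O(\Delta\|\Phi\|).$$
Write $f'_j,f''_j$ for the derivatives of $f$ at $(A\zeta)_j$. They depend only on blocks preceding that of $U_j$. Define the divergence-free fields
$$\mathsf X=\sum_\mu u_\mu^\nu\partial_{\zeta_\mu},\qquad \mathsf Y=\sum_jy_j^\nu f_j'\partial_{U_j}.$$
The chain rule and (8) give
$$\partial_{\zeta_\nu}^2\Phi=\Big(\mathsf X^2+2\mathsf X\mathsf Y+\mathsf Y^2+\sum_j(y^\nu_j)^2f_j''\partial_{U_j}\Big)\Phi .$$
The adjoint operator is $\mathsf X^2+2\mathsf Y\mathsf X+\mathsf Y^2-\sum_j(y_j^\nu)^2f_j''\partial_{U_j}$, and in it no coefficient is differentiated. Its second-order part is $(x^\nu\otimes x^\nu)\cdot\nabla_\omega^2$, with $x^\nu=(u^\nu,y^\nu)$ and weights $1$ and $f_j'$. Its first-order part has weights $f_j''$ and a coefficient vector of norm at most $|x^\nu|^2$.

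By Lemma 2, (7) and (8), the sum over $\nu$ is bounded in absolute value by
$$C\|\Phi\|\Big\{\frac{\rho^4}k\cdot\frac mk\,(kh^{2\beta})^2\Big\}^{1/2}=C\|\Phi\|\,\rho^2I_\Delta^{1/2}.$$
Lemma 1(c) gives $d^2(M_\varrho,M_0)\le C\rho^4I_\Delta+C\Delta^2$. Steps 1 and 2 complete the proof. ∎

**Proof of Theorem 2.** Fix $\gamma$ with $\beta/(2\beta+1)<\gamma<\min(\beta,1)$. Then $\sqrt K\,b^\beta\asymp1$ and $\Delta^\gamma=O(K^{-1/2}\Delta^c)$. We suppress the day index. For small $\Delta$, summation by parts gives
$$\Big|\sum_jw_jF(s_j)\Big|\le C\sqrt K\,b^r\sup_{[0,b]}|F^{(r)}|. \tag{9}$$

*Step 1: the Gaussian part.* Apart from the contribution of $H$, the sum $\sum_jw_j\bar V_{lK+j}$ equals $\int a(v-lb)\,dB(v)$, where
$$a(v)=\sum_jw_j1\{v<s_j\}\frac1{2\Delta}\int_{s_j}^{s_{j+1}}\kappa(t-v)\,dt .$$
We need two properties of $a$. The first is
$$\sum_{p\in\mathbb Z}\|a1_{[pb,(p+1)b)}\|_2\le C. \tag{10}$$
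The support of $a$ lies in $[-\delta,b]$. Each of the boundedly many windows within distance $4b$ of $0$ or $-\delta$ contributes at most $C\sqrt Kb^\beta$. A window at distance $pb\ge4b$ from the nearer of these points contributes at most $Cp^{\beta-1/2-r}$. This follows from (9) and $|\kappa^{(r)}(x)|\le C\min(x,\delta-x)^{\beta-1/2-r}$, and the contributions are summable.

The second property is that, uniformly for $x\in[0,1]$,
$$a(bx)=b^{-1/2}\{\eta\sqrt Kb^\beta\tilde\psi(x)+O(\Delta^c)\}. \tag{11}$$
Indeed, removing the indicators changes $a$ by $O(K^{-1/2}\Delta^{\beta-1/2})=O(b^{-1/2}\Delta^\beta)$. Replacing $\sqrt Kw_j$ by $\psi(t/b)$, and $\kappa(t)$ by $\eta t^{\beta-1/2}$, then costs $O(b^{-1/2}(K^{-1}+b))$.

*Step 2: a martingale.* We write the formulas for window $l=0$; the bounds are uniform in $l$. Let $G_j$ be $\log|\boldsymbol\epsilon_j|^2$ minus its mean, and put
$$D_j^0=\int_{s_j}^{s_{j+1}}a\,dB+w_jG_j,\qquad D_j=D_j^0+w_j(e_j-E_je_j),\qquad A^-=\int_{-\infty}^0a\,dB .$$
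The $D_j$ are martingale differences and $D_j^0$ is independent of the past. By (11) and Lemma 4, both have $L^p$ norms $O(K^{-1/2})$, and $\|D_j-D_j^0\|_2\le CK^{-1/2}\Delta^\gamma$. By (10) and Burkholder's inequality, $S_j=A^-+\sum_{i<j}D_i$ is bounded in every $L^p$.

Lemma 4 and (9), applied to the moving average of $H$, give $\|J-S_K\|_3\le C\sqrt K(\Delta^{2\gamma}+b^r)$. Hence
$$E|J^3-S_K^3|=O(K^{-1/2}\Delta^c).$$
Now expand
$$S_K^3=(A^-)^3+\sum_j(3S_j^2D_j+3S_jD_j^2+D_j^3).$$
Replacing $D_j$ by $D_j^0$ in the last two terms costs $O(\Delta^\gamma)$ in $L^1$, by Hölder's inequality. With $\bar v=\sum_jE(D_j^0)^2\le C$, we obtain
$$E_0S_K^3=(A^-)^3+3\bar vA^-+\sum_jE(D_j^0)^3+O_{L^1}(K^{-1/2}\Delta^c). \tag{12}$$

*Step 3: the third moment.* Let $\alpha_j=\Delta^{-1/2}\int_{t_j}^{t_{j+1}}a$. The Wiener integral in $D_j^0$ equals $\rho(\alpha_{2j}\epsilon_{2j}+\alpha_{2j+1}\epsilon_{2j+1})$ plus a centered normal variable independent of $\boldsymbol\epsilon_j$. Also $E(\epsilon_{2j}^2G_j)=\frac12\operatorname{cov}(\chi_2^2,\log\chi^2_2)=1$. Odd terms vanish by symmetry, so
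$$E(D_j^0)^3=c_3w_j^3+3\rho^2w_j(\alpha_{2j}^2+\alpha_{2j+1}^2).$$
By (11), the second terms sum to $3\rho^2K^{-1/2}\{\eta^2Kb^{2\beta}\Lambda+O(\Delta^c)\}$.

*Step 4: averaging.* Across windows, the variables $S_K^3$ minus their conditional means at the start of the window are martingale differences with bounded variance. The variables $A^-$ form a centered stationary Gaussian sequence, whose absolute covariances have bounded sum by (10). By the Hermite expansion, the sum of $(A^-)^3+3\bar vA^-$ over one day is centered with variance $O(N)$.

Days are independent, so (12) yields
$$E|\hat\theta-\rho^2|\le C\{K/(nN)\}^{1/2}+C\Delta^c .$$
Finally, $K/N\asymp1/I_\Delta$. ∎

**Proof of Theorem 3.** Here $\kappa$ is Lipschitz on $(0,\infty)$ and $\kappa(0+)=\eta$. Put $s=\sqrt\Delta$ and
$$\zeta_l=s^{-1}\{B(t_{l+1})-B(t_l)\},\qquad A_{jl}=s\,\kappa(t_j-t_l)1\{l<j\}.$$
There are $O(m)$ relevant indices $l$. In every $L^p$ we have $\Psi(t_j)=(A\zeta)_j+O(\Delta)$, and $V(t)-V(t_j)=\eta\{B(t)-B(t_j)\}+O(\Delta)$ on $[t_j,t_{j+1}]$.

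*Step 1: reduction to i.i.d. pairs.* Given $(B,H)$, the variables $\xi_j=Z_j\exp[-\{(A\zeta)_j+H(t_j)\}/2]$ are independent and normal. Up to errors $O(\Delta)$ in every $L^p$, their means and log-variances are
$$\rho\zeta_j+s\rho\eta(\zeta_j^2-1)/4,\qquad\log\bar\rho^2+s\eta(\zeta_j/2+\varsigma_j).$$
Here the $\varsigma_j$ are the normalized areas of the Brownian bridges of $B$. They are i.i.d. $N(0,1/12)$ and independent of $\zeta$. By Lemma 1(a), dropping the errors costs $O(\Delta)$ in squared distance. We add unobserved $\xi_l$ for $l<0$ by the same rule.

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$, and put $z=(\xi-\rho\zeta)/\bar\rho$. The score of $(\zeta,\varsigma,\xi)$ with respect to $s$, at $s=0$, is $\pi+\pi'$, where
$$\pi=\tfrac\eta4\{\rho(\zeta^2-1)z/\bar\rho+\zeta(z^2-1)\},\qquad\pi'=\eta\varsigma(z^2-1)/2 .$$
The root density has a bounded second $s$-derivative in $L^2$. It therefore agrees, up to $O(s^2)$ in $L^2$, with the root of the density at $s=0$ multiplied by $\{1+\Gamma(s\pi)\}\{1+\Gamma(s\pi')\}$. The latter product is a density, since $\pi'$ is odd in $\varsigma$ and $\pi$ is odd in $(\zeta,\xi)$.

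Integrating out $\varsigma$, at a further total cost $O(\Delta)$ we may take the pairs $(\zeta_l,\xi_l)$ to be i.i.d. with density $\varphi_\rho\{1+\Gamma(s\pi)\}$.

Let $p_1$ be the resulting density of $(\zeta,U)$, where $U=\log\xi^2$. Let $p_0$ be the density obtained from $\varphi_0$ in the same way, and put $p_t=(1-t)p_0+tp_1$. Under $\mathbf p_0$, the law of $A\zeta+U+(H(t_j))_j$ is within squared distance $O(\Delta)$ of $Q$. As before, we drop $H$.

*Step 2: decomposition of $p_1-p_0$.* Mehler's formula gives
$$p_1/p_0=\sum_{i\ge0}\rho^{2i}\mathcal H_{2i}(\zeta)\mathcal H_{2i}(\xi)+s\ell',$$
where $\ell'$ is odd in $\zeta$. Let $\mathcal S$ be the space of functions $G(\zeta,\xi)$, even in $\xi$, for which $G\sqrt{\varphi_0}$ is a Schwartz function. Equivalently, their Hermite coefficients decrease rapidly. Because $|\rho|<1$, the series belongs to $\mathcal S$, and $\ell'$ is bounded in $\mathcal S$ uniformly in $s$.

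The class $\mathcal Sp_0$ is stable under $\partial_\zeta$ and $\partial_U$. A member with no Hermite components of degree below $i$ in $\zeta$ is $\partial_\zeta^i$ of another member, obtained by shifting the coefficients.

The term $i=1$ contributes $-\rho^2\partial_U\partial_\zeta^2p_0$ to $p_1$. Write $p_0=p_t-t(p_1-p_0)$ in this term, and note that $p_1-p_0$ is itself a $\zeta$-derivative. We obtain
$$p_1-p_0=-\rho^2\partial_U\partial_\zeta^2p_t+\partial_\zeta^3\tau_3+s\,\partial_\zeta(\tau_1+c_sp_t), \tag{13}$$
with $\tau_1,\tau_3$ bounded in $\mathcal Sp_0$. The function $\tau_3$ is the sum of an odd function of $\zeta$ and a $U$-derivative, so $\int\tau_3=0$. The constant $c_s$ is chosen to make $\int\tau_1=0$. Since $E(\pi\mid\zeta)=0$ under $\varphi_\rho$, it satisfies $c_s=-s^{-1}\int\zeta\,\Gamma(s\pi)\varphi_\rho=O(s)$.

Take $i_0=3$ and reference density $p_t\ge(1-t)p_0$. Then $[\tau_1]^2+[\tau_3]^2\le C/(1-t)$. The densities $p_0$ and $p_1$ are each sums of two terms, one for each sign of $\xi$. The derivatives of each term are bounded by the term times a polynomial in $(\zeta,\xi)$. Convexity of $(x,y)\mapsto x^2/y$ therefore gives $[p_t]\le C$.

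*Step 3: the cancellation.* For $y\in\mathbb R^m$, let $y^*$ be the shortest preimage of $y$ under the map $(\zeta,U)\mapsto A\zeta+U$. It is linear in $y$, and $|y^*|\le|y|$. Let $a_l$ be column $l$ of $A$. Let $\mathbf e_l$ be the unit vectors of $\mathbb R^m$, with $\mathbf e_l=0$ for $l$ out of range. Then
$$v_l:=a_{l-1}-a_l=\eta s\,\mathbf e_l+r_l,\qquad|r_l|\le C\Delta .$$
Let $\bar a$ be the average of $\lceil1/s\rceil$ consecutive columns starting at $a_l$. Then $|\bar a^*|^2\le s$ and $|a_l-\bar a|^2\le Cs$, so $|a_l^*|^2\le Cs$.

The $a_l^*$ are orthogonal projections of orthonormal vectors, and the matrix with columns $v_l$ has operator norm $O(s)$. For any tensors $y_l$, it follows that
$$\Big|\sum_la_l^*\otimes y_l\Big|^2\le\sum_l|y_l|^2,\qquad\Big|\sum_lv_l^*\otimes y_l\Big|^2\le Cs^2\sum_l|y_l|^2. \tag{14}$$
Using symmetric tensor products, sum the identity $a_{l-1}^3-a_l^3=3v_la_l^2+3v_l^2a_l+v_l^3$ over $0\le l<m$. Since $a_{m-1}=0$,
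$$3\eta s\sum_l\mathbf e_la_l^2=a_{-1}^3-3\sum_lr_la_l^2-3\sum_lv_l^2a_l-\sum_lv_l^3 .$$
Apply $*$ to each factor. By (14), the four terms on the right have squared norms $O(s^3)$, $O(ms^5)$, $O(ms^5)$ and $O(ms^6)$. As $m=s^{-2}$, the symmetric tensor $\mathsf M=\sum_l\mathbf e_l^*(a_l^*)^2$ satisfies $|\mathsf M|^2\le Cs$.

*Step 4: interpolation.* For $\Phi=F(A\zeta+U)$, the derivatives $\partial_{\zeta_l}$ and $\partial_{U_l}$ act as derivatives along $a_l^*$ and $\mathbf e_l^*$. Insert (13) in $\frac d{dt}\int\Phi\,\mathbf p_t$, move the derivatives to $\Phi$, make this substitution, and move them back. Lemma 2 bounds the square of the result by $C\int\Phi^2\mathbf p_t$ times
$$|\mathsf M|^2+\frac1{1-t}\sum_l\big(|a_l^*|^6+s^2|a_l^*|^2\big)+s^2c_s^2\Big|\sum_la_l^*\Big|^2\le\frac{Cs}{1-t}.$$
Since $(1-t)^{-1/2}$ is integrable, Lemma 1(c) finishes the proof. ∎

**Proof of Theorem 4.** (a) Theorem 1 gives the upper bounds, and also $d^2(P_0,Q)=o(I_\Delta)$. Take $n=\lceil C_1/I_\Delta\rceil$ with $C_1$ large. By Theorem 2, the test $\{\hat\theta>\rho^2/2\}$ has total error at most $1/2$ for small $\Delta$. Hence $nd^2(P_\rho,P_0)\ge1/4$, which gives the lower bound for $P_0$. The triangle inequality gives it for $Q$. The assertions about total variation follow from multiplicativity of $1-d^2/2$.

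(b) The upper bound is Theorem 2. For the lower bound take $\rho^4=c_1/(nI_\Delta)$. If $c_1$ and $c$ are small, Theorem 1 gives $\mathrm{TV}(P_\rho^n,P_0^n)\le1/2$. The two-point inequality bounds the minimax error below by a constant multiple of $\rho^2$.

(c) Use Theorem 2 for $\beta<1/2$, Theorem 3 for $\beta=1/2$, and Theorem 1 for $\beta>1/2$. ∎
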